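# Sharp thresholds for the observability of daily volatility from intraday price curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ daily price curves is sampled with step $\Delta$. We determine how small $\Delta$ must be for the measurement error in daily volatility to be controlled on all days at once. Volatility may vary arbitrarily, provided that it is independent of the driving Brownian motions and no grid interval carries more than a fraction $O(\Delta)$ of a day's variance. We first construct a daily statistic that equals the log volatility plus independent noise with a known law, up to a total variation error $\exp(-c\Delta^{-1/2})$. The exponent $1/2$ is optimal for noise of order $\sqrt\Delta$. For a Gaussian relative error, the optimal exponent is $1/3$. We then remove the noise. If log volatility is an autoregression with a $\beta$-smooth innovation density, $\beta\ge2$, the Le Cam deficiency of the returns relative to the true volatilities has exact order $\min(1,\Delta N^{5/(4\beta+2)})$.

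*JEL classification:* C14, C58.

*Keywords:* Asymptotic equivalence, Intraday price curves, Realized variance, Stochastic volatility.

## 1 Introduction

Daily volatility is latent, and empirical work usually replaces it by realized variance. Andersen et al. (2003) fit time series models directly to this proxy. Barndorff-Nielsen and Shephard (2002) retain the measurement error in a state space model. The error is small on each day, but inference pools $N$ days, so neglecting it or approximating its law calls for a condition linking $N$ to the grid step $\Delta$. Corradi et al. (2011) and Li and Patton (2018) give sufficient conditions, polynomial in $N$, for particular procedures.

Kokoszka et al. (2023) introduce the functional stochastic volatility model

$$R_i(t)=g_i\int_0^t\sigma(u)\,dW_i(u),\qquad \log g_i=\sum_{j=1}^p\varphi_j\log g_{i-j}+\varepsilon_i. \tag{1.1}$$

Theorem 3.3 of their arXiv version asserts that, for $p=1$, a Yule–Walker estimator is asymptotically normal with no link between $N$ and $\Delta$. That estimator does need a link. For constant $\sigma$, its proxy for $\log g_i$ contains independent noise with variance about $\Delta/2$. This causes a bias of about $-\varphi\Delta/(2\operatorname{Var}\log g_i)$, so $\sqrt N\Delta\to0$ is necessary when $\varphi\ne0$.

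The question behind the assertion remains: which link is imposed by the data, whatever procedure is used? We answer it in the larger model

$$R_i(t)=\int_0^t\sigma_i(u)\,dW_i(u),\qquad Q_i=\int_0^1\sigma_i^2(u)\,du,\qquad x_i=\tfrac12\log Q_i. \tag{1.2}$$

Each day now has its own unknown volatility curve, which may be random and need not be continuous. This matters because Christensen et al. (2018) find that a common diurnal pattern does not explain intraday volatility. In (1.2), the law of the error of realized variance is unknown, changes daily, and may depend on the whole sequence $\{x_i\}$. Our results give the following thresholds as $\Delta\to0$.

| Goal | Possible if | Impossible if |
|---|---|---|
| Observe $x_i$ plus i.i.d. noise of known law and order $\sqrt\Delta$ | $\Delta\log^2N\to0$ | $\Delta\log^2N\to\infty$ |
| The same, with Gaussian relative error | $\Delta\log^3N\to0$ | $\Delta\log^3N\to\infty$ |
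| Reproduce the law of an autoregression $x_1,\dots,x_N$ with $\beta$-smooth innovations | $\Delta N^{5/(4\beta+2)}\to0$ | otherwise |

For one day, the first goal asks for a pivot for a sum of unequal normal variances. This is a problem of Behrens–Fisher type, for which series corrections and nonexistence results go back to Welch (1947) and Linnik (1968). The refinements for realized variance known to us, such as those of Gonçalves and Meddahi (2009), have errors polynomial in $\Delta$. We obtain a stretched exponential error and identify its exponent.

Several of our tools have precedents. Todorov and Tauchen (2012) average cosines of returns, whereas we multiply them. Lou et al. (2024) build reductions between experiments from signed kernels. Our noise removal uses a flow of the kind studied by Albergo and Vanden-Eijnden (2023), and bounds total variation by a divergence, as do Huang et al. (2024). Liang (2025) studies transport maps that denoise the law of a single observation. Estimating a transformation from another part of the sample follows Nussbaum (1996). Deficiency lower bounds based on product priors and counts of errors appear in Ray and Schmidt-Hieber (2018) and Axelrod et al. (2022).

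Section 2 collects notation and inequalities. Section 3 treats the first two goals, and Section 4 the third. Section 5 discusses limitations. The theorems of Sections 3 and 4 are proved in the Supplementary Material.

## 2 Preliminaries

We write $\mathrm{TV}(P,P')=\sup_S|P(S)-P'(S)|$, and use the same notation for random elements. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $N(0,\tau)$ density is $\phi_\tau$, and $\phi=\phi_1$. Positive constants $c,C$ may change between occurrences. Statistics may be randomized.

For $\alpha>0$, let $k$ be the largest integer below $\alpha$. The norm $\|g\|_{C^\alpha}$ is the maximum of the supremum norms of $g,\dots,g^{(k)}$ and the $(\alpha-k)$-Hölder constant of $g^{(k)}$. The $C^0$ norm is the supremum norm of a continuous function.

**Theorem 2.1** (see Boucheron et al., 2013). *Let $Z$ be a standard normal vector. If $g$ is $L$-Lipschitz, then $P(g(Z)>Eg(Z)+t)\le e^{-t^2/(2L^2)}$. If $0\le v_k\le\omega$ and $\sum v_k=1$, then $P(|\sum v_kZ_k^2-1|>t)\le2e^{-ct^2/\omega}$ for $0<t\le1$.*

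**Theorem 2.2** (Brascamp and Lieb, 1976). *If $e^{-V}$ is a probability density on a convex set and $\nabla^2V\succeq\tau^{-1}I$, then $\operatorname{Var}g\le\tau E|\nabla g|^2$.*

The next lemma is a form of Bochner's identity.

**Lemma 2.1.** *Let $q$ be a positive $C^2$ density on $\mathbb R^n$ with $\nabla^2\log q\succeq-\Lambda I$. If $w$ is a bounded $C^1$ vector field with bounded Jacobian $Dw$, then*

$$\int\{\operatorname{div}(qw)\}^2/q\le\int(\|Dw\|_F^2+\Lambda|w|^2)\,q.$$

PROOF. For smooth compactly supported $w$, two integrations by parts turn the left side into $\int\{\operatorname{tr}(Dw\,Dw)-w^\top(\nabla^2\log q)w\}q$. Mollification, cutoff and Fatou's lemma give the general case. ∎

## 3 Development of a measurement equation with known noise

Let $m=1/\Delta$ and $t_k=k\Delta$. We observe $D_{ik}=R_i(t_k)-R_i(t_{k-1})$ for $i\le N$ and $k\le m$. Put $v_{ik}=\int_{t_{k-1}}^{t_k}\sigma_i^2$. This section requires two conditions.

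1. The $W_i$ are independent standard Brownian motions, independent of $\{\sigma_i\}$.
2. $0<Q_i<\infty$ and $\max_kv_{ik}\le\omega Q_i$, for a known $\omega\in[2\Delta,1]$.

If $\sigma_i^2(t)\le LQ_i$ with $L\ge2$, we may take $\omega=L\Delta$. This covers (1.1) and is the case shown in the table. The bounds below depend on $L$ only through $\omega$, so $L$ may grow with $N$.

Given the volatility, the $D_{ik}$ are independent $N(0,v_{ik})$ variables. For a law $\nu$ on $\mathbb R$, define

$$e_N(\nu)=\inf_y\sup_v\mathrm{TV}\big(\mathcal L_v(y_1-x_1,\dots,y_N-x_N),\ \nu^{\otimes N}\big).$$

The infimum is over statistics of all the returns. The supremum is over deterministic arrays satisfying condition 2. If $e_N(\nu)$ is small, we can act as if we observed $y_i=x_i+\eta_i$, with i.i.d. $\eta_i\sim\nu$ independent of the entire volatility process.

Fix $A>0$ and put $h=A\sqrt\omega$. Let $Z$ be standard normal, and let $Z'$ be independent with density $e^{-|z|}/2$. We consider two cases:

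$$\begin{aligned}
\text{case L:}&\quad \xi=Z+Z',&&\gamma=1/2,&&\kappa=1/4;\\
\text{case G:}&\quad \xi=Z,&&\gamma=1/3,&&\kappa=\min(1/4,\ h\omega^{-1/6}).
\end{aligned}$$

Let $\nu_{\rm L}$ and $\nu_{\rm G}$ be the respective laws of $-\frac12\log(1+h\xi)$ given $|h\xi|\le1/4$. Let $\chi$ be the characteristic function of $\xi$.

PROCEDURE A. For each day separately, dropping the index $i$, compute $\widehat Q=\sum_kD_k^2$ and

$$\Pi(z)=\prod_{k=1}^m\cosh(\sqrt{2z}\,D_k),\qquad F(\theta)=\frac12+\frac1\pi\int_0^\infty\chi(t)\operatorname{Im}\big\{e^{-\mathrm it/h}\,\Pi(\mathrm it\theta/h)\big\}\frac{dt}t.$$

Draw an independent uniform variable $U$ on $[0,1]$. Let $\Theta$ be the smallest solution of $F(\theta)=U$ in the window $|\theta\widehat Q-1|\le\kappa$. If there is none, let $\Theta=1/\widehat Q$. Report $y=-\frac12\log\Theta$.

**Theorem 3.1.** *Assume conditions 1–2. In case L, let $A$ exceed a sufficiently large absolute constant. In case G, let $A>\sqrt2$. For the corresponding $\nu$ and $\gamma$, Procedure A achieves*

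$$e_N(\nu)\le CN\exp(-c\,\omega^{-\gamma}),$$

*where $c$ and $C$ depend only on $A$.*

Neither exponent can be improved, even by pooling days.

**Theorem 3.2.** *Fix $a,A>0$. There are $C,\omega_0>0$ such that the following hold for all $\omega\le\omega_0$ and all $N$.*

*(i) If $\nu([-a\sqrt\omega,a\sqrt\omega])\ge3/4$, then $e_N(\nu)\ge1-N^{-1}\exp(C\omega^{-1/2})$.*

*(ii) $e_N(\nu_{\rm G})\ge1-N^{-1}\exp(C\omega^{-1/3})$.*

**Remark 3.1.** Since $e_N\le Ne_1$, the two theorems give

$$-\log e_1(\nu_{\rm L})\asymp\omega^{-1/2},\qquad -\log e_1(\nu_{\rm G})\asymp\omega^{-1/3}.$$

Procedure A thus yields confidence intervals for $Q$ whose coverage errors are stretched exponentially small at all levels simultaneously. In case G, the relative variance $A^2\omega$ can be arbitrarily close, in ratio, to $2\omega$. This is asymptotically the largest variance of $\widehat Q/Q$ under condition 2.

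The construction rests on the identity $E\Pi(z)=e^{zQ}$. It makes $F(\theta)$ an unbiased estimator of $P(1+h\xi\le\theta Q)$ for every volatility curve. The difficulty is that $F$ need not be a distribution function. Theorem 3.1 shows that it very nearly is one. For Theorem 3.2, we use a signed mixture of normal densities that is itself nonnegative.

## 4 Extension to the recovery of the latent process

We now seek statistics $\hat x_1,\dots,\hat x_N$ that have nearly the same joint law as $x_1,\dots,x_N$. Write $\mathbf x_i=(x_i,\dots,x_{i-p})$. We use the following conditions on the dynamics.

3. $\{x_i\}_{i\in\mathbb Z}$ is a stationary Markov chain of order $p$ with transition density $e^{\psi(\mathbf x_i)}$, where $\psi\in C^2$, $\|\nabla^2\psi\|\le\Lambda$ and $E|\nabla\psi(\mathbf x_0)|^2\le\Lambda$.
4. $\{x_i\}$ is the stationary solution of $x_i=\sum_{j\le p}\varphi_jx_{i-j}+\varepsilon_i$. Here $\varphi$ lies in a compact set $\Phi\ni0$ of causal coefficient vectors. The $\varepsilon_i$ are i.i.d., with a density in
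$$\mathcal F_\beta=\Big\{f=e^\ell:\ \|\ell''\|_{C^{\beta-2}}\le K,\ \int e^{|x|/K}f(x)\,dx\le K\Big\},\qquad \beta\ge2,\ K\ge2.$$

Condition 4 implies condition 3. The innovations need not be centered, because $x_i$ includes the overall level of volatility.

Take $\nu=\nu_{\rm G}$ with $A=2$. For a $C^2$ function $\widehat U$ on $\mathbb R^n$ with bounded Hessian, set

$$\hat v_s(y)=\frac{\int\eta\,e^{\widehat U(y-s\eta)}\nu^{\otimes n}(d\eta)}{\int e^{\widehat U(y-s\eta)}\nu^{\otimes n}(d\eta)},\qquad0\le s\le1. \tag{4.1}$$

This field is bounded and Lipschitz in $y$. Define $T_{\widehat U}(y)=z_0$, where $\dot z_s=\hat v_s(z_s)$ and $z_1=y$.

Let $\hat\psi_n$ be any $C^2$ estimator of $\psi$ designed for the unobserved sample $x_1,\dots,x_n$, with $\|\nabla^2\hat\psi_n\|\le\Lambda$. Put

$$\rho_n^2=\max_{n<i\le2n}E\big\{|\nabla(\psi-\hat\psi_n)(\mathbf x_i)|^2+\|\nabla^2(\psi-\hat\psi_n)(\mathbf x_i)\|_F^2\big\}.$$

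PROCEDURE B. Compute $y_1,\dots,y_N$ by Procedure A, and put $\hat x_1=T_0(y_1)$. For $n=1,2,4,\ldots$ below $N$, let $B=\{n+1,\dots,\min(2n,N)\}$. Compute $\hat\psi_n$ from $\hat x_1,\dots,\hat x_n$, and set

$$\hat x_B=T_{\widehat U}(y_B),\qquad \widehat U(x_B)=\sum_{i\in B,\ i>n+p}\hat\psi_n(\mathbf x_i).$$

**Theorem 4.1.** *Assume conditions 1–3. Replacing $x_1,\dots,x_N$ by $\hat x_1,\dots,\hat x_N$ changes the law of the whole sequence $\{x_i\}_{i\in\mathbb Z}$ by at most*

$$CN\exp(-c\,\omega^{-1/3})+C\omega\sum_{n=2^k\le N}(1+\sqrt n\,\rho_n)$$

*in total variation. The constants depend only on $p$ and $\Lambda$.*

**Remark 4.1.** Consider any estimator, test, order selection rule or forecast designed for the true $x_i$, with a loss in $[0,1]$. Applying it to the $\hat x_i$ changes its risk by at most this bound. The loss may involve future volatilities. For Gaussian autoregressions with parameters in a compact set, $\rho_n=O(n^{-1/2})$, so $\omega\log^3N\to0$ suffices.

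The Le Cam deficiency of the returns relative to the latent sample is

$$\delta_N=\inf_{\hat x}\sup\mathrm{TV}\big((\hat x_1,\dots,\hat x_N),(x_1,\dots,x_N)\big).$$

The supremum is over all volatility processes satisfying conditions 1, 2 and 4.

**Theorem 4.2.** *Put $r_N=\omega N^{5/(4\beta+2)}$. There are constants $c,C,N_0$, depending only on $(p,\Phi,\beta,K)$, such that*

$$c\min(1,r_N)\le\delta_N\le C\min(1,r_N),\qquad N\ge N_0.$$

*Procedure B attains the upper bound. Moreover, $\delta_N\to1$ if $r_N\to\infty$. When $\omega\asymp\Delta$, the lower bounds already hold in model (1.1) with constant $\sigma$.*

Thus arbitrary day-specific volatility curves cost nothing in order, compared with a flat curve. For $\beta>2$, the threshold is strictly weaker than $\sqrt N\Delta\to0$. This gain is lost if condition 1 is simply dropped.

**Proposition 4.1.** *If $\sigma_i$ may be any adapted process, subject to conditions 2 and 4, then $\delta_N\ge c\min(1,\sqrt N\Delta)$ for every $\beta\ge2$.*

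The main step in the upper bound is Lemma B.1. It bounds the error of $T_{\widehat U}$ by the product of the noise variance and the error of $\widehat U$, with a constant free of the dimension. Doubling the blocks then lets each block be corrected from a sample that has already been corrected.

## 5 Summary and further work

Some link between $N$ and $\Delta$ is unavoidable for each of the three goals. It is logarithmic for a measurement equation with known noise. It is polynomial for reproducing the latent autoregression, with an exponent that tends to zero as the smoothness grows.

The results exclude drift, price jumps, microstructure noise and leverage. The leverage used in Proposition 4.1 acts on the scale of the grid, and smoother forms may be less harmful. We have not optimized the constants in the error bounds or studied the procedures numerically.

# Supplementary Material

Auxiliary notation is local to each proof.

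## A Proofs of the results of Section 3

### A.1 Fundamental results

**Lemma A.1.** *Let $D_k\sim N(0,v_k)$ be independent, and let $Q=\sum v_k$.*

*(i) $E\Pi(z)=e^{zQ}$, and $(E|\Pi(\mathrm it)|^2)^{1/2}\le\exp(t^2\sum v_k^2)$ for real $t$.*

*(ii) $\Pi(z)=\prod_j(1+b_jz)$, where $0\le b_j\le\max D_k^2$, $\sum b_j=\widehat Q$ and $\sum b_j^2=\frac23\sum D_k^4$.*

*(iii) For any real $b_j$ with $B^2=\sum b_j^2<\infty$, the function $P(z)=\prod_j(1+b_jz)e^{-b_jz}=1+\sum_{n\ge2}p_nz^n$ satisfies*

$$|P(z)|\le e^{B^2|z|^2/2},\qquad |p_n|\le(\sqrt eB)^n/\sqrt{n!}.$$

PROOF. We have $E\cosh(\sqrt{2z}D_k)=e^{zv_k}$. The identity $2|\cosh(a+\mathrm ia)|^2=\cosh2a+\cos2a$ gives

$$E|\cosh(\sqrt{2\mathrm it}D_k)|^2=\cosh(2tv_k)\le e^{2t^2v_k^2}.$$

This proves (i). For (ii), use

$$\cosh(\sqrt{2z}D)=\prod_{j\ge1}\Big(1+\frac{8D^2z}{\pi^2(2j-1)^2}\Big),$$

together with $\sum(2j-1)^{-2}=\pi^2/8$ and $\sum(2j-1)^{-4}=\pi^4/96$. For (iii), use $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$ and Cauchy's estimate at radius $\sqrt n/B$. ∎

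**Lemma A.2.** *There are finitely supported signed measures $\mu_n$ on $[1/2,1]$, with total variation norm $\|\mu_n\|\le C^n$, such that:*

*(i) $q_n=\int\phi_\tau\,\mu_n(d\tau)$ is a probability density;*

*(ii) if $H_n$ is analytic on $|\tau|\le2n$ and $H_n(nz)\to e^{\zeta z}$ uniformly on $|z|\le2$, then*

$$\int H_n\,d\mu_n\to\cosh\sqrt{4\zeta\log2}.$$

PROOF. Let $q_n(z)=c_ne^{-z^2/2}(1-e^{-z^2/(2n)})^n$, normalized to have integral one. Integrating over $1\le z^2/(2n)\le2$ shows that $c_n\le C^n$. The binomial theorem expresses $q_n$ as a signed mixture of the $\phi_\tau$ with $\tau=n/(n+j)$, $0\le j\le n$. Its norm is at most $\sqrt{2\pi}\,2^nc_n$.

Under $q_n$, the variable $S=z^2/(2n)$ has density proportional to $s^{-1/2}\{e^{-s}(1-e^{-s})\}^n$. By Laplace's method, $S\to\log2$ in probability and $\sup_{n\ge4}Ee^{3S}<\infty$. Comparing even moments gives

$$\int(\tau/n)^j\mu_n(d\tau)=\frac{E(2S)^j}{(2j-1)!!}\to\frac{(2\log2)^j}{(2j-1)!!}.$$

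The left side lies in $[0,Ee^{2S}]$. The Taylor coefficients of $H_n(nz)$ are bounded by $C2^{-j}$ and converge to $\zeta^j/j!$. Dominated convergence and $(2j)!=2^jj!(2j-1)!!$ give (ii). ∎

### A.2 Proof of Theorem 3.1

By independence, it suffices to treat one day. The procedure is scale equivariant, so let $Q=1$. Then $\sum v_k^2\le\omega$. We may assume that $\omega$ is small, depending on $A$. Write $\epsilon$ for any bound of the form $C\exp(-c\omega^{-\gamma})$. Let $\lambda$ be the density of $\xi$, and put $T=\kappa/h$. Thus $T=1/(4h)$ in case L and $T=\omega^{-1/6}$ in case G.

*Step 1: a good event.* For a constant $d\in(0,1]$ chosen below, let $\mathcal E$ be the event

$$\Big(\sum D_k^4\Big)^{1/4}\le(1+d)(3\omega)^{1/4},\qquad|\widehat Q-1|\le\kappa/4.$$

In case G, require also $\max D_k^2\le d\omega^{2/3}$. The $\ell_4$ and $\ell_\infty$ norms of $D$ are $\sqrt\omega$-Lipschitz functions of a standard normal vector. Their means are at most $(3\omega)^{1/4}$ and $(105\omega^3)^{1/8}$, respectively. Theorem 2.1 gives $P(\mathcal E^c)\le\epsilon$.

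Since $\theta\partial_\theta\Pi(\mathrm it\theta/h)=t\partial_t\Pi(\mathrm it\theta/h)$, integration by parts yields

$$h\theta F'(\theta)=\frac1{2\pi}\int_{\mathbb R}\{\chi(t)+\mathrm ih\chi'(t)\}e^{-\mathrm it/h}\,\Pi(\mathrm it\theta/h)\,dt. \tag{A.1}$$

Fix $D\in\mathcal E$ and $\theta$ in the window. Then $\theta\le4/3$, and $u=(\theta\widehat Q-1)/h$ lies in $[-T,T]$. Lemma A.1(ii), applied to $\sqrt{\theta/h}\,D$, gives

$$e^{-z/h}\Pi(z\theta/h)=e^{uz}P(z),\qquad B^2\le2\theta^2(1+d)^4/A^2,$$

with $P$ and $B$ as in part (iii). We claim that

$$F'(\theta)>0\ \text{ for }|u|\le T,\qquad |F(\theta)-\mathbb I\{u>0\}|\le\epsilon\ \text{ for }u=\pm T. \tag{A.2}$$

*Step 2: proof of (A.2) in case L.* Take $d=1$. Convolution with the Laplace density gives $\lambda(u)\ge ce^{-|u|}$. It also gives

$$|\lambda^{(n)}(u)|\le\tfrac12e^{-|u|}\int|\phi^{(n)}(z)|e^{|z|}dz\le C\sqrt{n!}\,e^{-|u|},$$

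because $\int(\phi^{(n)})^2/\phi=n!$. These constants are absolute.

For large $A$, the number $B$ is small, so $\sum|p_n||t|^n\le Ce^{t^2/4}$ and we may integrate termwise. With $g(u)=(1+hu)\lambda(u)$, we obtain

$$h\theta F'(\theta)=g(u)+\sum_{n\ge2}p_ng^{(n)}(u),\qquad F(\theta)=\int_{-\infty}^u\lambda+\sum_{n\ge2}p_n\lambda^{(n-1)}(u).$$

Both sums are bounded in modulus by $CB^2e^{-|u|}$, whereas $g(u)\ge\frac34\lambda(u)$. This proves (A.2) for large $A$.

*Step 3: proof of (A.2) in case G.* Choose $\varrho\in(2/A^2,1)$. Here $\theta=1+o(1)$ as $\omega\to0$, and $\max b_j\le d/T$. For real $s$ with $|s|\le T/(1-\varrho)$, define $P_s$ and $B_s$ like $P$ and $B$, using $b_j/(1+sb_j)$ in place of $b_j$. For small $d$ and $\omega$, we have $|sb_j|\le1/2$ and $B_s^2\le\varrho$ throughout this range.

Put $H(s)=s^2/2+us+\log P(s)$. Then $H'(0)=u$ and $H''(s)=1-B_s^2\ge1-\varrho$. Hence $H'(s)=0$ for some $s$ in the range. For any $s$ in the range and $z=s+\mathrm it$,

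$$e^{z^2/2+uz}P(z)=e^{H(s)+\mathrm itH'(s)}\,e^{-t^2/2}P_s(\mathrm it). \tag{A.3}$$

Moving the contour in (A.1) to the zero of $H'$ gives

$$h\theta F'(\theta)=\frac{e^{H(s)}}{2\pi}\int(1-hs-\mathrm iht)e^{-t^2/2}P_s(\mathrm it)\,dt.$$

Now $|P_s(\mathrm it)|\le e^{\varrho t^2/2}$, $\log P_s(\mathrm it)=B_s^2t^2/2+O(|t|^3/T)$, and $hs\to0$. By dominated convergence, the integral equals $\{2\pi/(1-B_s^2)\}^{1/2}+o(1)$, uniformly in $D$ and $\theta$. It is therefore positive.

Moving the contour in the definition of $F$ gives, for $s\ne0$,

$$F(\theta)-\mathbb I\{s<0\}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=s}e^{z^2/2+uz}P(z)\frac{dz}z.$$

For $u=\pm T$, take $s=-u$. Since $0<P(s)\le1$, we have $H(s)\le-T^2/2$. By (A.3), the right side is at most $Ce^{-T^2/2}$ in modulus. This proves (A.2).

*Step 4: conclusion.* Let $I=[1-\kappa/2,1+\kappa/2]$. For $\theta\in I$, Lemma A.1(i) and (A.1) give

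$$EF'(\theta)=h^{-1}\lambda((\theta-1)/h),\qquad \{EF'(\theta)^2\}^{1/2}\le C/h.$$

The second bound uses $\theta^2/A^2\le1/2-c$.

On $\mathcal E$, the interval $I$ lies in the window. By (A.2), every Borel set $S\subset I$ then satisfies $P(\Theta\in S\mid D)\ge\int_SF'-2\epsilon$. Take expectations and apply the Cauchy–Schwarz inequality on $\mathcal E^c$:

$$P(\Theta\in S)\ge P(1+h\xi\in S)-2\epsilon-Ch^{-1}P(\mathcal E^c)^{1/2}.$$

Also $P(1+h\xi\notin I)\le\epsilon$. Hence $\mathrm{TV}(\Theta,1+h\xi)\le\epsilon$. Conditioning on $|h\xi|\le1/4$ costs another $\epsilon$. ∎

### A.3 Proof of Theorem 3.2

Let $\mu=\mu_n$, with $n$ chosen below. Put $\pi=|\mu|/\|\mu\|$ and $w=d\mu/d\pi$, so that $|w|=\|\mu\|$. Draw $\tau_1,\dots,\tau_N$ independently from $\pi$, and set

$$v_{i1}=\omega\tau_i,\qquad v_{ik}=1/(m-1)\quad(k\ge2).$$

Condition 2 holds, and $Q_i=1+\omega\tau_i$. Take any statistics $y_i$. It suffices to distinguish the actual law of $(\tau_i,y_i)_{i\le N}$ from the ideal law, under which the $y_i-x_i$ are i.i.d. $\nu$ and independent of the $\tau_i$.

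For a function $g$ with $|g|\le1$, consider

$$S=N^{-1}\sum_iw(\tau_i)g(y_i).$$

Under the actual law, the $\tau_i$ are independent given the returns and the randomization. By Lemma A.2(i) and Bayes' formula, the variables $\bar w_i=E\{w(\tau_i)\mid D_{i1}\}$ are nonnegative. They are i.i.d. with mean one, and

$$E\Big|S-\frac1N\sum_i\bar w_ig(y_i)\Big|^2\le\frac{\|\mu\|^2}N,\qquad \operatorname{Var}\Big(\frac1N\sum_i\bar w_i\Big)\le\frac{\|\mu\|^2}N. \tag{A.4}$$

Under the ideal law, $S$ has variance at most $\|\mu\|^2/N$ and mean

$$M=\int Eg\big(\tfrac12\log(1+\omega\tau)+\eta\big)\,\mu(d\tau),\qquad\eta\sim\nu.$$

*(i)* Take $g(y)=e^{\mathrm ity}$ with $t=1/(2a\sqrt\omega)$. Then $|Ee^{\mathrm it\eta}|\ge\frac34\cos\frac12-\frac14>\frac13$. Choose $b>0$ with $|\cosh\sqrt{4\mathrm ib\log2}|>9$, and put $n=\lceil2b/(t\omega)\rceil\asymp\omega^{-1/2}$.

As $\omega\to0$, we have $(1+\omega nz)^{\mathrm it/2}\to e^{\mathrm ibz}$ uniformly on $|z|\le2$. Lemma A.2(ii) gives $|M|\ge3$ for small $\omega$. By Chebyshev's inequality, the event $|S|>2$ has ideal probability at least $1-\|\mu\|^2/N$. Its actual probability is at most $8\|\mu\|^2/N$, by (A.4) and $\bar w_i\ge0$. Since $\|\mu\|\le C^n$, part (i) follows.

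*(ii)* Put $u=\omega^{-1/6}$, $\theta=1+hu$ and $\alpha=\theta\omega/h$. Take $g(y)=\mathbb I\{e^{-2y}>\theta\}$. Let $\Psi$ be the standard normal tail function. The integrand in $M$ equals $\Psi(u+\alpha\tau)+O(e^{-c/\omega})$, where the remainder comes from the truncation of $\xi$.

Choose $b>0$ with $\cos\sqrt{4b\log2}=-1$, and put $n=\lceil b/(u\alpha)\rceil\asymp\omega^{-1/3}$. We have $\Psi(u)\sim\phi(u)/u$ and

$$\Psi(u+z/u)=\Psi(u)-\frac{\phi(u)}u\int_0^ze^{-s-s^2/(2u^2)}ds.$$

Therefore $\Psi(u+\alpha nz)/\Psi(u)\to e^{-bz}$ uniformly on $|z|\le2$. Lemma A.2(ii) gives $M\le-\Psi(u)/2$ for small $\omega$.

On the other hand, $\sum\bar w_ig(y_i)\ge0$. By (A.4), the ideal and actual probabilities of $S<-\Psi(u)/4$ differ by at least $1-C\|\mu\|^2/\{N\Psi(u)^2\}$. Finally, $\|\mu\|/\Psi(u)\le\exp(C\omega^{-1/3})$. ∎

## B Proofs of the results of Section 4

### B.1 A transport inequality

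The law $\nu_{\rm G}$ has a density $e^{-V}$ on a compact interval. With $r=e^{-2\eta}\in[3/4,5/4]$, we have $V''=4r(2r-1)/h^2\ge h^{-2}$.

**Lemma B.1.** *Let $X$ have density $e^U$ on $\mathbb R^n$, and let $\eta\sim\nu_{\rm G}^{\otimes n}$ be independent of $X$. Suppose that $U,\widehat U\in C^2$ have Hessians of norm at most $\Lambda$, and that $2h^2\Lambda\le1$. With $R=U-\widehat U$ and an absolute constant $C$,*

$$\mathrm{TV}\big(T_{\widehat U}(X+\eta),X\big)\le Ch^2\big\{E\|\nabla^2R(X)\|_F^2+\Lambda E|\nabla R(X)|^2\big\}^{1/2}.$$

PROOF. Put $\tau=2h^2$, and fix $s$ and $y$. For $\lambda\in[0,1]$, let $E_\lambda$ refer to the law proportional to

$$e^{(\widehat U+\lambda R)(y-s\eta)}\nu_{\rm G}^{\otimes n}(d\eta).$$

Under $E_\lambda$, the functions $U,\widehat U,R$ and their derivatives are evaluated at $y-s\eta$. Theorem 2.2 applies with constant $\tau$. With $g=\nabla\widehat U$, it gives $\operatorname{Cov}_\lambda\eta\preceq\tau I$ and $\operatorname{Cov}_\lambda g\preceq\tau\Lambda^2I$.

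Let $a(\lambda)=E_\lambda|\nabla R|^2$. Two further applications of Theorem 2.2 give

$$|a'(\lambda)|=|\operatorname{Cov}_\lambda(|\nabla R|^2,R)|\le4\tau\Lambda a(\lambda)\le4a(\lambda).$$

Consequently,

$$\operatorname{Var}_\lambda R\le\tau a(\lambda)\le e^4\tau a(1). \tag{B.1}$$

Define $v_s$ by (4.1) with $U$ in place of $\widehat U$, and let $w_s=v_s-\hat v_s$. Since $w_s=\int_0^1\operatorname{Cov}_\lambda(\eta,R)\,d\lambda$, we have $|w_s|^2\le e^4\tau^2a(1)$. Differentiation in $y$ gives

$$Dw_s=\operatorname{Cov}_1(\eta,\nabla R)+\int_0^1\partial_\lambda\operatorname{Cov}_\lambda(\eta,g)\,d\lambda.$$

The squared Frobenius norm of the first term is at most $\tau\sum_j\operatorname{Var}_1(\partial_jR)\le\tau^2E_1\|\nabla^2R\|_F^2$.

For the second term, take a matrix $M$ with $\|M\|_F=1$, and let bars denote centering under $E_\lambda$. Then

$$\langle M,\partial_\lambda\operatorname{Cov}_\lambda(\eta,g)\rangle=\operatorname{Cov}_\lambda(\bar\eta^\top M\bar g,R).$$

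The $\eta$-gradient of $\bar\eta^\top M\bar g$ is $M\bar g-s\nabla^2\widehat U M^\top\bar\eta$. Each of these two terms has mean square at most $\tau\Lambda^2$. Thus $\operatorname{Var}_\lambda(\bar\eta^\top M\bar g)\le4\tau^2\Lambda^2$. Together with (B.1) and $\tau\Lambda\le1$, this yields

$$\|Dw_s\|_F^2+\Lambda|w_s|^2\le C\tau^2E_1\{\|\nabla^2R\|_F^2+\Lambda|\nabla R|^2\}. \tag{B.2}$$

Let $q_s$ be the density of $X+s\eta$. The expectation $E_1$ is conditional expectation given $X+s\eta=y$, and

$$\nabla^2\log q_s=E_1\nabla^2U+\operatorname{Cov}_1\nabla U\succeq-\Lambda I.$$

Take a smooth compactly supported $H_0$ with $|H_0|\le1$. Transport it along the flow, so that $\partial_sH_s+\hat v_s\cdot\nabla H_s=0$. Then $|H_s|\le1$ and $H_1=H_0\circ T_{\widehat U}$. Moreover,

$$\frac d{ds}EH_s(X+s\eta)=\int q_s\,w_s\cdot\nabla H_s=-\int H_s\operatorname{div}(q_sw_s).$$

Both $w_s$ and $Dw_s$ are bounded. Apply the Cauchy–Schwarz inequality, Lemma 2.1 and (B.2), and then integrate over $s$. ∎

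### B.2 Proof of Theorem 4.1

We may assume that $\omega$ is small. Apply Theorem 3.1 conditionally on the volatility. At the cost of the first term in the bound, we may take $y_i=x_i+\eta_i$ with independent noise of law $\nu_{\rm G}$.

Let $Y^{(n)}$ be the sequence with entries $y_i$ for $n<i\le N$ and $x_i$ otherwise. Consider the step of Procedure B for the block $B=\{n+1,\dots,n'\}$. We show that applying it to $Y^{(n)}$ gives a sequence within $C\omega(1+\sqrt n\rho_n)$ of $Y^{(n')}$ in total variation. The same argument gives $C\omega$ for the initial step, where $n=0$ and $\widehat U=0$. Since measurable maps contract total variation, summing over the steps proves the theorem.

Condition on all entries of $Y^{(n)}$ outside $B$. This fixes $\hat\psi_n$ and leaves $\eta_B$ independent of $x_B$. Up to a constant, the conditional log density of $x_B$ is

$$U(x_B)=\log\int\exp\Big\{\sum_{i=n+1}^{N+p}\psi(\mathbf x_i)\Big\}\prod_{n'<j\le N}\nu_{\rm G}(d\eta_j),$$

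where $x_j=y_j-\eta_j$ for $n'<j\le N$. The sum has Hessian of norm at most $\Lambda_1=(p+1)\Lambda$. The Hessian of $U$ is a conditional mean of Hessians plus a conditional covariance of gradients. By Theorem 2.2, the covariance has norm at most $2h^2\Lambda_1^2$. Hence $\|\nabla^2U\|\le2\Lambda_1$.

Write

$$U-\widehat U=\sum_{i\in B,\ i>n+p}(\psi-\hat\psi_n)(\mathbf x_i)+R_0.$$

The remainder $R_0$ depends only on the first $p$ and last $p$ coordinates of the block. Its Hessian has norm at most $3\Lambda_1$, so its Frobenius norm is bounded. Each first derivative of $R_0$ is a conditional expectation of a sum of at most $p+1$ first derivatives of $\psi$. Thus $E|\nabla R_0|^2\le C$.

Each coordinate enters at most $p+1$ terms of the displayed sum. Therefore

$$E\{\|\nabla^2(U-\widehat U)\|_F^2+|\nabla(U-\widehat U)|^2\}\le C(1+n\rho_n^2).$$

Lemma B.1 and Jensen's inequality give the required bound. ∎

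### B.3 Proof of the upper bound in Theorem 4.2

We construct estimators with

$$\rho_n\le Cn^{-(\beta-2)/(2\beta+1)}. \tag{B.3}$$

The sum in Theorem 4.1 is then $O(N^{5/(4\beta+2)})$. If $r_N\le1$, then $N$ is at most a fixed power of $1/\omega$, so the first term there is $O(\omega)$. Thus (B.3) suffices.

Let $f=e^\ell\in\mathcal F_\beta$. Lemma 2.1 with $w=1$ gives $\int(\ell')^2f\le K$. It follows that $\operatorname{Var}\varepsilon_i\ge1/K$ and $|\ell'(x)|\le C(1+|x|)$. In particular, condition 3 holds. For $\beta=2$ or bounded $n$, take $\hat\psi_n=0$.

Now let $\beta>2$, let $n$ be large, and put $b=n^{-1/(2\beta+1)}$. Within distance $1/(1+|x|)$ of $x$, the density is comparable to $f(x)$. Its $C^\beta$ norm there is at most $f(x)$ times a polynomial in $|x|$.

*Step 1: estimation in Hellinger distance.* Compute the Yule–Walker estimator from the first half of the sample, and let $\hat\varphi$ be a nearest point of $\Phi$. Uniformly over the model, the moving average coefficients decay geometrically, all moments are bounded, and the autocovariance matrices have bounded inverses. By Burkholder's inequality, the sample autocovariances have $L^q$ error $O(n^{-1/2})$ for every $q$. The same therefore holds for $\hat\varphi$.

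The residuals in the second half are $\varepsilon_i+d_i$, where $d_i=\sum_j(\varphi_j-\hat\varphi_j)x_{i-j}$. Each $d_i$ is determined by the past and is $O(n^{-1/2})$ in every $L^q$.

Let $\tilde f(x)$ be the kernel density estimator based on these residuals, for $|x|\le\log^2n$, and let it be zero elsewhere. Use bandwidth $b_x=b(1+|x|)^2$ and a bounded kernel on $[-1,1]$ of order at least $\beta$.

Outside an event of probability $O(1/n)$, all $|d_i|$ are at most $n^{-1/4}$. Let $\tilde f^*$ be the estimator with $d_i\mathbb I\{|d_i|\le n^{-1/4}\}$ in place of $d_i$. Split its summands into conditional means and martingale differences. The conditional variances are at most $Cf(x)/b_x$. Taylor's formula for the means gives, for some polynomial $w$,

$$\frac{E\{\tilde f^*(x)-f(x)\}^2}{f(x)}\le\frac C{nb_x}+w(|x|)f(x)(b^{2\beta}+n^{-1}),\qquad|x|\le\log^2n.$$

The right side integrates to $O(b^{2\beta})$, and the mass of $f$ outside this range is smaller.

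From a countable Hellinger-dense subset of $\mathcal F_\beta$, choose $\hat f=e^{\hat\ell}$ minimizing $\|\hat f^{1/2}-\tilde f_+^{1/2}\|_2$ to within $1/n$. The Hellinger distance between densities is bounded, so the exceptional event contributes $O(1/n)$. Hence

$$E\|\hat f^{1/2}-f^{1/2}\|_2^2\le Cb^{2\beta}. \tag{B.4}$$

*Step 2: derivatives.* Put $r=\ell-\hat\ell$. For $|x|\le\log^2n$ and $I=[x-b,x+b]$, we claim that

$$f(x)\{r'(x)^2+r''(x)^2\}\le Cb^{-5}\int_I(\hat f^{1/2}-f^{1/2})^2+Cb^{2\beta-4}f(x).$$

On $I$, the density $f$ is comparable to $f(x)$, and $r$ varies by at most one. There are two cases.

- If $|r(x)|\le2$, then $fr^2\le C(\hat f^{1/2}-f^{1/2})^2$ on $I$. Also, $r$ is within $Cb^\beta$ of its Taylor polynomial at $x$. Equivalence of norms on polynomials of fixed degree gives the claim.
- If $|r(x)|>2$, the integral is at least $cbf(x)$. The claim follows from $r'(x)^2+r''(x)^2\le C\log^4n$.

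Integrating and using (B.4), we obtain $E\int f\{(r')^2+(r'')^2\}\le Cb^{2\beta-4}$. The tails are again negligible.

*Step 3.* Put $\hat\psi_n(\mathbf x_i)=\hat\ell(x_i-\sum_j\hat\varphi_jx_{i-j})$ and $\alpha=\min(1,\beta-2)$. The gradient and Hessian of $\psi-\hat\psi_n$ at $\mathbf x_i$ are bounded by a constant times

$$|r'(\varepsilon_i)|+|r''(\varepsilon_i)|+|d_i|+|d_i|^\alpha+(1+|\varepsilon_i|)|\hat\varphi-\varphi|.$$

For $i>n$, the innovation $\varepsilon_i$ is independent of the estimators. Thus $\rho_n^2\le C(b^{2\beta-4}+n^{-\alpha})\le Cb^{2\beta-4}$, which is (B.3). ∎

### B.4 Proof of the lower bounds in Theorem 4.2

Take $\varphi=0$, and spread each day's variance equally over $m'=\lceil1/\omega\rceil$ grid intervals. For the last assertion of the theorem, take $m'=m$ instead. The variables

$$y_i=x_i+\eta_i,\qquad\eta_i\sim\tfrac12\log(\chi^2_{m'}/m'),$$

are then sufficient. Put $J=\lceil N^{1/(2\beta+1)}\rceil$.

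Increasing $m'$ makes this experiment more informative, because multiplication by an independent beta variable lowers the degrees of freedom of a chi-square variable. We may therefore replace $m'$ by $\max(m',J^2)$. Put $\vartheta=J^2/m'\le1$, so that

$$\vartheta\sqrt J\asymp\min(\sqrt J,r_N). \tag{B.5}$$

The explicit density of $\eta_i$ gives $E\eta_i^4\le C/m'^2$. It is also at least $c\sqrt{m'}$ on $|\eta|\le1/\sqrt{m'}$.

*Step 1: a product prior.* Choose $b\in C_c^\infty(0,1)$ with $\int b=0$ and $|b|\le\phi(1)$, such that $b\ge0$ and $b'>0$ on $[1/4,1/2]$. On the cell $I_k=[(k-1)/J,k/J)$, $k\le J$, set

$$f_\theta=\phi\,(1+\epsilon\theta_kg),\qquad g(x)=b(Jx-k+1)/\phi(x),$$

where $\theta_k=\pm1$ and $\epsilon=c_0J^{-\beta}$. Elsewhere let $f_\theta=\phi$. For small $c_0$, all $f_\theta$ belong to $\mathcal F_\beta$.

Draw $t_k$ independently and uniformly from $[-1,1]$, and reveal them. Given these, let the $\theta_k$ be independent with means $t_k$.

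In the noisy experiment, reveal also the label of each $x_i$: its cell, or the fact that it lies outside $[0,1)$. The law of the labels does not depend on $\theta$. Given the labels, both the clean and the noisy experiment split into $J$ independent problems, one for each sign. Let $e_k\le e_k'$ be their respective Bayes error probabilities, averaged over $t_k$.

Call the labels good if every cell count lies between $cN/J$ and $CN/J$. By Chernoff's inequality, this has probability tending to one.

*Step 2: one sign.* We show that good labels imply

$$e_k'-e_k\ge c\vartheta. \tag{B.6}$$

Put $a=\operatorname{artanh}(\epsilon g)$ and $S=\sum_{x_i\in I_k}a(x_i)$. Under the uniform prior on $\theta_k$, the clean posterior mean is $M=\tanh S$. The noisy posterior mean $M'$ is its conditional expectation given the noisy data.

With expectations taken under that prior, the clean Bayes error for prior mean $t$ is $\frac12(1-E|t+M|)$. Averaging over $t$ gives $e_k=\frac14(1-EM^2)$, and likewise for $e_k'$. Thus

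$$e_k'-e_k=\tfrac14E(M-M')^2.$$

Given $\theta_k$ and the noisy data, draw independent conditional copies $\tilde x_i$ of the $x_i$. Form $\tilde S$ and $\tilde M$ from them. Then $E(M-\tilde M)^2\le4E(M-M')^2$. Given $\theta_k$, the terms $\zeta_i=a(x_i)-a(\tilde x_i)$ are i.i.d. and symmetric. Since $|a'|\le C\epsilon J$, we have $E\zeta_i^4\le C\epsilon^4\vartheta^2$.

On a subinterval of $I_k$ of length $1/(4J)$, we have $a'\ge c\epsilon J$. Restrict $y$ to the middle half of this subinterval, and restrict to $|\eta|\le1/(16\sqrt{m'})$. There, the density of $(y,\eta)$ given the label and $\theta_k$ is at least $cJ\sqrt{m'}$. Hence

$$E\zeta_i^2=2E\operatorname{Var}\{a(x_i)\mid y_i,\theta_k\}\ge cJ\sqrt{m'}\cdot J^{-1}\cdot\epsilon^2J^2m'^{-3/2}=c\epsilon^2\vartheta.$$

Now $N\epsilon^2/J\asymp1$, and $E\{a(x_i)\mid\theta_k\}=O(\epsilon^2)$ within the cell. Therefore

$$ES^2\le C,\qquad E(S-\tilde S)^2\ge c\vartheta,\qquad E(S-\tilde S)^4\le C\vartheta^2.$$

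By the Cauchy–Schwarz inequality, the event $|S|,|\tilde S|\le C_1$ carries at least half of $E(S-\tilde S)^2$ if $C_1$ is large. On this event, $|M-\tilde M|\ge c|S-\tilde S|$. This proves (B.6).

*Step 3: all signs.* Let $W$ count the wrongly guessed signs. For any loss in $[0,1]$ that is nondecreasing in $W$, the coordinatewise Bayes rule is optimal. The difference between the noisy and clean Bayes risks is a lower bound for $\delta_N$. Given the labels, $W$ is a sum of independent Bernoulli variables with parameters $e_k'$ or $e_k$, respectively.

One extra observation in a cell changes $e_k$ by at most $\epsilon$, because its law is within $\epsilon$ of a law free of $\theta_k$. The Efron–Stein inequality gives $\operatorname{Var}\sum e_k\le2N\epsilon^2\le J$. Put $\mu=E\sum e_k$, and let $d=c\vartheta$ be the bound in (B.6).

First use the loss $\mathbb I\{W>\mu+dJ/2\}$. By Chebyshev's inequality, the risk difference is at least $1-C/(d^2J)-o(1)$. By (B.5), it tends to one when $r_N\to\infty$.

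Next use the loss

$$L(W)=\min\Big\{1,\Big(\frac12+\frac{W-\mu}{16\sqrt J}\Big)_+\Big\}.$$

The conditional risk difference is nonnegative for all labels. With probability at least $1/2$, the labels are good and $|\sum e_k-\mu|\le2\sqrt J$. On that event, put $d'=\min(d,J^{-1/2})$ and consider the parameters $e_k+sd'\le e_k'$, $0\le s\le1$. If $W_{-k}$ omits the $k$th term, then

$$\frac d{ds}EL(W)=d'\sum_kE\{L(W_{-k}+1)-L(W_{-k})\}.$$

Each $W_{-k}$ has mean within $4\sqrt J$ of $\mu$ and variance at most $J/4$. With probability at least $3/4$, both arguments of $L$ lie in its linear range. The derivative is therefore at least $cd'\sqrt J$. Hence $\delta_N\ge c\min(1,\vartheta\sqrt J)$, and (B.5) completes the proof. ∎

### B.5 Proof of Proposition 4.1

We use the local volatility construction of Dupire (1994). Choose nonzero $\rho\in C_c^\infty(0,1)$ and $b\in C_c^\infty(1,2)$. For a small fixed $\epsilon>0$, put

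$$q_t(z)=\phi_t(z)+\epsilon\rho(t)b''(z),\qquad a(t,z)=\frac{\phi_t(z)+2\epsilon\rho'(t)b(z)}{q_t(z)}.$$

Then $a$ is smooth, $|a-1|\le C\epsilon$, $a\not\equiv1$, and $\partial_tq=\frac12\partial_z^2(aq)$. The solution of $dM=\sqrt{a(t,M)}\,dW$, $M_0=0$, therefore has marginals $q_t$. In particular, $M_1\sim N(0,1)$.

Its quadratic variation $\tau=\int_0^1a(t,M_t)\,dt$ is not constant. Indeed, by the Stroock–Varadhan support theorem, every continuous path starting at zero is in the support of $M$. The zero path gives $\tau=1$. A path that moves quickly to a point where $a\ne1$, stays briefly, and returns quickly gives another value.

Let $z_i$ be i.i.d. standard normal. In the first model, take $\sigma_i=e^{z_i}$. In the second, let the price follow an independent copy of $e^{z_i}\sqrt\Delta\,M_{\cdot/\Delta}$ on each grid interval of day $i$. Both models satisfy condition 2, and their returns have the same law.

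The log volatilities are $z_i$ and $z_i+\zeta_i$, respectively. Here $2\zeta_i$ is the logarithm of the average of $m$ independent copies of $\tau$. Thus $|\zeta_i|\le C\epsilon$ and $E\zeta_i^2\ge c\Delta$.

The second density is $\phi(x)Ee^{x\zeta-\zeta^2/2}$. The derivatives of the logarithm of its last factor are cumulants of a variable bounded by $C\epsilon$. The density therefore belongs to $\mathcal F_\beta$ for small $\epsilon$.

Finally, $E\cos z_i-E\cos(z_i+\zeta_i)\ge c\Delta$. Convert each log volatility $x$ into a Bernoulli variable with parameter $(1+\cos x)/2$. The two resulting binomial counts are at total variation distance at least $c\min(1,\sqrt N\Delta)$, and hence so are the two latent samples. Any statistic of the returns has the same law in both models, so this distance is at most $2\delta_N$. ∎
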